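# On the Limits of Enlarging the Initialization Set of Synchronous Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Wu established the convergence conditions of Gaussian belief propagation (BP) on an initialization set described by a semi-definite program (SDP). We determine how far this set can be enlarged for synchronous scalar Gaussian BP on the pairwise factor graph. Their SDP is assumed to be strictly feasible. Equivalently, $\varrho<1$, where $1/\varrho$ is the scaling of the couplings at which feasibility is lost. First, among nonpositive initial precisions, the largest initialization set lies within the Su–Wu set dilated by $(1+\sqrt{1-\varrho^2})/(2-2\varrho)$. For each $\varrho\in(0,1)$, no smaller factor holds for all models. Second, on connected graphs without leaves there is a dichotomy. On a single loop, the Su–Wu set is already the largest. On every other such graph, and for every model with $\varrho<1$, the largest set is convex but not semialgebraic. Hence no SDP of any size describes it, and every valid initialization set given by finitely many polynomial conditions can be enlarged by an open set. An explicit infinite sequence of SDPs exhausts the largest set.

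**Index Terms**

Gaussian belief propagation, convergence, initialization set, semi-definite programming, semialgebraic set, non-backtracking matrix.

## I. INTRODUCTION

Gaussian belief propagation (BP) computes the means of a Gaussian probability density function (PDF) by passing messages along the edges of a graph. On a graph with loops, its success depends on the initial messages as well as on the model. Zero messages are the usual choice, but other choices arise naturally. A network whose model changes over time may continue from its previous messages, whose precisions are negative. Moreover, changing the pairwise factorization of the PDF amounts to changing the initial messages. Both points were made by Moallemi and Van Roy [5].

The admissible initializations have been extended in several steps. Convergence from the standard initialization was proved under diagonal dominance [3] and under walk-summability [4]. It was then proved for initializations dominated by a convex decomposition [5]. Su and Wu [1], [2] introduced a set $\mathcal A$ that contains these and also applies beyond walk-summability. On $\mathcal A$ they obtained a necessary and sufficient convergence condition for synchronous Gaussian BP. Membership in $\mathcal A$ can be tested by a semi-definite program (SDP).

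The comparison in [1] is with earlier sets, which leaves two questions. How much larger than $\mathcal A$ can an initialization set be? Could a more elaborate SDP describe the largest one? We study both for the synchronous schedule, assuming that the SDP of [1] is strictly feasible. This assumption is written $\varrho<1$, with $\varrho$ defined in (3). Our contributions are the following.

1) On every graph, the nonpositive initial precisions that lead to convergence lie within $\mathcal A$ dilated by
$$K(\varrho)=\frac{1+\sqrt{1-\varrho^2}}{2(1-\varrho)}.$$
For each $\varrho\in(0,1)$ this factor is best possible, even among positive definite models whose means converge.

2) On a connected graph without leaves, $\mathcal A$ is the largest set if the graph is a single loop. Otherwise the largest set is not semialgebraic. This holds for every model with $\varrho<1$, including highly symmetric and arbitrarily weakly coupled ones.

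3) On every graph, the largest set is the union of an increasing sequence of SDP-representable sets. For nonpositive initial precisions, the $k$-th set is within the factor $1-\varrho^{2k}$ of it.

Section II recalls Gaussian BP and the results of [1]. Section III derives the sharp enlargement factor, and Section IV proves the dichotomy. Section V relates the results to earlier work. Section VI gives a numerical example, and Section VII concludes.

Inequalities between vectors, including strict ones, hold in every entry. A *lower set* contains, with each of its points, all smaller vectors. The all-ones vector is $\mathbf 1$, and $\rho(\cdot)$ is the spectral radius. The $t$-th iterate of a map $f$ is $f^t$, and its Jacobian is $Df$. Interior and boundary are written $\operatorname{int}$ and $\partial$.

## II. GAUSSIAN BELIEF PROPAGATION

Consider a PDF proportional to $\exp\{-\frac12u^TPu+h^Tu\}$ with $P\succ0$. Its node factors are $\exp\{-\frac12p_{ii}u_i^2+h_iu_i\}$, and its edge factors are $\exp\{-p_{ij}u_iu_j\}$. Distinct nodes $i,j$ are neighbors if $p_{ij}\ne0$, and $\mathcal N(i)$ is the set of neighbors of $i$.

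Let $n$ be the number of directed edges. For $e=(i,j)$, put $p_e=p_{ij}$. The *predecessors* of $e$ are the edges $(k,i)$ with $k\ne j$, and $e$ is a *successor* of each of them. The non-backtracking matrix $\mathbf A$ is defined by letting $(\mathbf Ax)_e$ be the sum of $x$ over the predecessors of $e$.

Write the message on $e=(i,j)$ as $\exp\{\frac12x_e(t)u_j^2+\beta_e(t)u_j\}$. Thus $x(t)$ is the **negative** of the precision vector $\mathbf v^a(t)$ of [1], and the sets of [1] are reflected accordingly. Nonpositive precisions correspond to $x\ge0$. Define
$$a_e(x)=p_{ii}-(\mathbf Ax)_e,\qquad f_e(x)=\frac{p_e^2}{a_e(x)},\qquad b_i(x)=p_{ii}-\sum_{k\in\mathcal N(i)}x_{ki}. \tag{1}$$
The integrals defining the next messages exist exactly when $x(t)$ lies in $\mathcal W=\{x:a(x)>0\}$. In that case, the synchronous update is
$$x(t+1)=f(x(t)),\qquad \beta_e(t+1)=-\frac{p_e\,\big(h_i+(\mathbf A\beta(t))_e\big)}{a_e(x(t))}. \tag{2}$$
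The belief at node $i$ has precision $b_i(x(t))$ and mean $\big(h_i+\sum_k\beta_{ki}(t)\big)/b_i(x(t))$.

The set $\mathcal W$ is an open convex lower set. On it, each $f_e$ is positive, nondecreasing and convex. The feasible set of the SDP in [1] is
$$\mathcal S=\{y\in\mathcal W:f(y)\le y\}.$$
Since $f_e$ does not depend on $y_e$, its interior is $\mathcal S^\circ=\{y\in\mathcal W:f(y)<y\}$. Define
$$\varrho=\inf\{\eta>0:\ f(y)\le\eta^2y\ \text{ for some }y\in\mathcal W\}. \tag{3}$$
Multiplying the off-diagonal entries of $P$ by $\zeta>0$ multiplies $\varrho$ by $\zeta$. Also, $\mathcal S^\circ\neq\emptyset$ if and only if $\varrho<1$, and $\mathcal S=\emptyset$ if $\varrho>1$. **We assume $\varrho<1$ throughout.** Every $y\in\mathcal S^\circ$ is positive and satisfies
$$f(y)\le\eta^2y \tag{4}$$
for some $\eta<1$. Conversely, for each $\eta\in(\varrho,1)$, some $y\in\mathcal S^\circ$ satisfies (4).

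For such a $y$, the sequence $f^t(0)$ increases to a fixed point $x^*\le f(y)<y$. If $x(0)\le y$, then monotonicity and convexity give, by induction,
$$f^{t-1}(0)\le x(t)\le x^*+\eta^{2t}(y-x^*),\qquad t\ge1.$$
This recovers the result of [2] that $x(t)\to x^*$ from every point of
$$\mathcal A=\{x:\ x\le y\text{ for some }y\in\mathcal S^\circ\}. \tag{5}$$
This is the Su–Wu initialization set. Its definition in [1, Eq. (18)] also lists $\{x\le0\}$ and $\{x\le x^*\}$, both of which are contained in (5). The set $\mathcal A$ is open, and $f(\mathcal A)\subseteq\mathcal A$.

Let $\mathbf G^*=-\operatorname{diag}\big(p_e/a_e(x^*)\big)\mathbf A$. Under our assumption, the synchronous result of [1] reads as follows.

**Theorem 1** ([1, Theorem 3])**.** *The belief variances and means converge to a common limit for all $x(0)\in\mathcal A$ and all $\beta(0)$ if and only if $\rho(\mathbf G^*)<1$ and $b_i(x^*)\ne0$ for all $i$.*

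## III. ENLARGEMENT OF THE INITIALIZATION SET

We first identify the largest initialization set and then compare it with $\mathcal A$. The graph is arbitrary in this section.

### A. The Largest Set

Define
$$\mathcal B=\{x:\ f^t(x)\in\mathcal W\text{ for all }t\ge0\},\qquad \mathcal M=\{x\in\mathcal B:\ f^t(x)\to x^*\}.$$
Since $f$ is nondecreasing and convex, $\mathcal B$ is a convex lower set. For $k\ge1$, let
$$\mathcal A_k=\{x:\ f^t(x)\in\mathcal W\text{ for }0\le t<k,\ \ f^k(x)\in\mathcal A\}.$$
These sets are open and increase with $k$. By monotonicity and the Schur complement, $x^0\in\mathcal A_k$ if and only if there are $x^1,\dots,x^k$ such that, for all $e$,
$$\begin{bmatrix}a_e(x^t)&p_e\\p_e&x_e^{t+1}\end{bmatrix}\succeq0\quad(0\le t<k),\qquad \begin{bmatrix}a_e(x^k)&p_e\\p_e&x_e^{k}\end{bmatrix}\succ0. \tag{6}$$

**Lemma 1.** *Let $y\in\mathcal S^\circ$ satisfy (4) with $\eta<1$. Let $x'\in\mathcal B$, $\delta\in(0,1]$ and $\delta'=\min\{1,\delta/\eta^2\}$. If $x\le(1-\delta)x'+\delta y$, then $x\in\mathcal W$ and*
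$$f(x)\le(1-\delta')f(x')+\delta'y.$$

*Proof:* We have $a(x)\ge(1-\delta)a(x')+\delta a(y)>0$. Moreover, $f_e(x')a_e(x')=p_e^2$ and $y_ea_e(y)\ge p_e^2/\eta^2$. The Cauchy–Schwarz inequality gives
$$\sqrt{\big[(1-\delta')f_e(x')+\delta'y_e\big]\,a_e(x)}\ \ge\ |p_e|\left(\sqrt{(1-\delta)(1-\delta')}+\frac{\sqrt{\delta\delta'}}{\eta}\right).$$
Since $\eta^2\delta'\le\delta\le\delta'$, the last parenthesis is at least $(1-\delta')+\delta'=1$. ∎

**Proposition 1.** *Suppose $\varrho<1$.*

*1) $\mathcal M=\operatorname{int}\mathcal B=\bigcup_k\mathcal A_k$. In particular, $\mathcal M$ is an open convex lower set.*

*2) If $x\in\mathcal M$ and $x\ge0$, then $(1-\varrho^{2k})x\in\mathcal A_k$.*

*3) Suppose the conditions of Theorem 1 hold, and let $\beta(0)$ be arbitrary. The messages remain defined and the beliefs converge to the limit of Theorem 1 if and only if $x(0)\in\mathcal M$.*

*Proof:* 1) The set $\mathcal A$ is an open neighborhood of $x^*$ contained in $\mathcal M$. Hence $\mathcal M=\bigcup_k\mathcal A_k$, which is an open subset of $\mathcal B$. Conversely, let $x\in\operatorname{int}\mathcal B$, and fix $y,\eta$ as in Lemma 1. For large $k$,
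$$x=(1-\eta^{2k})x'+\eta^{2k}y$$
with $x'\in\mathcal B$. Applying Lemma 1 $k$ times gives $f^k(x)\le y$, so $x\in\mathcal A_k$.

2) Since $\mathcal M$ is open, $x'=(1+\varepsilon)x\in\mathcal M$ for some $\varepsilon>0$. If $\eta>\varrho$ is close enough to $\varrho$ and $y$ satisfies (4), then
$$(1-\varrho^{2k})x\le(1-\eta^{2k})x'+\eta^{2k}y.$$
Again apply Lemma 1 $k$ times.

3) An orbit starting in $\mathcal M$ enters $\mathcal A$, after which Theorem 1 applies. Conversely, every orbit in $\mathcal B$ satisfies $x(t)\ge f^{t-1}(0)$, so $\liminf x_e(t)\ge x_e^*$ for all $e$. Convergence of the belief variances gives $\sum_kx_{ki}(t)\to\sum_kx_{ki}^*$ for all $i$. Together these imply $x(t)\to x^*$. ∎

Thus $\mathcal M$ is the largest set that can replace $\mathcal A$ in Theorem 1.

### B. The Sharp Enlargement Factor

**Theorem 2.** *Let $K(\varrho)=\big(1+\sqrt{1-\varrho^2}\big)/\big(2(1-\varrho)\big)$.*

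*1) If $\varrho<1$, $x\in\mathcal M$ and $x\ge0$, then $x/K(\varrho)\in\mathcal A$.*

*2) Let $\varrho\in(0,1)$ and $0<K'<K(\varrho)$. There is a positive definite model with this value of $\varrho$ that satisfies the conditions of Theorem 1 and has a vector $x\in\mathcal M$ with $x\ge0$ and $x/K'\notin\mathcal A$.*

*Proof:*

*Upper Bound:*

We build a point of $\mathcal S^\circ$ from a discounted time average of the orbit. Fix $\eta\in(\varrho,1)$, a vector $y\in\mathcal S^\circ$ satisfying (4), and $\theta\in(0,1)$. The orbit $x(t)=f^t(x)$ is bounded, so we may define
$$\bar x=(1-\theta^2)\sum_{t\ge0}\theta^{2t}x(t),\qquad \hat x=(1-\theta^2)\sum_{t\ge0}\theta^{2t}x(t+1).$$
Then $\bar x=(1-\theta^2)x+\theta^2\hat x$. The map $a$ is affine, and $x_e(t+1)\,a_e(x(t))=p_e^2$. Hence $a(\bar x)>0$, and the Cauchy–Schwarz inequality gives $\hat x_e\,a_e(\bar x)\ge p_e^2$.

For $0<\alpha<(1-\eta)/(1-\eta\theta)$, put $w=\alpha\bar x+(1-\alpha)y$. Since $x\ge0$,
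$$w\ge\alpha\theta^2\hat x+(1-\alpha)y,\qquad a(w)=\alpha a(\bar x)+(1-\alpha)a(y)>0.$$
A second use of the Cauchy–Schwarz inequality yields
$$\sqrt{w_e\,a_e(w)}\ge|p_e|\left(\alpha\theta+\frac{1-\alpha}{\eta}\right)>|p_e|.$$
Therefore $w\in\mathcal S^\circ$. As $w\ge\alpha(1-\theta^2)x$, we obtain $\gamma x\in\mathcal A$ whenever
$$0\le\gamma<\frac{(1-\eta)(1-\theta^2)}{1-\eta\theta}. \tag{7}$$

Choose $\theta=\eta/(1+\sqrt{1-\eta^2})$. Then
$$1-\eta\theta=\sqrt{1-\eta^2},\qquad 1-\theta^2=\frac{2\sqrt{1-\eta^2}}{1+\sqrt{1-\eta^2}},$$
so the right side of (7) equals $1/K(\eta)$. Letting $\eta\downarrow\varrho$ covers all $\gamma<1/K(\varrho)$. The endpoint follows by applying this to $(1+\varepsilon)x\in\mathcal M$.

*Lower Bound:*

Let $d\ge4$ be a power of two and $H$ a $d\times d$ Hadamard matrix. On the complete bipartite graph with $d$ nodes on each side, take
$$P=I+r\Sigma,\qquad \Sigma=\begin{bmatrix}0&H\\H^T&0\end{bmatrix},\qquad r=\frac{\varrho}{2\sqrt{d-1}}. \tag{8}$$
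Since $\Sigma^2=dI$ and $r\sqrt d<1$, we have $P\succ0$.

First, we check that (3) has the prescribed value. The vector $y=\mathbf 1/(2d-2)$ satisfies $f(y)=\varrho^2y$. Conversely, if $y\in\mathcal W$ satisfies (4) and has smallest entry $\mu$, then
$$r^2\le\eta^2\mu\big(1-(d-1)\mu\big)\le\frac{\eta^2}{4(d-1)},$$
so $\eta\ge\varrho$.

Second, we check the conditions of Theorem 1. Let $s_\pm=(1\pm\sqrt{1-\varrho^2})/2$, the roots of $s(1-s)=(d-1)r^2$. Then
$$x^*=\frac{s_-}{d-1}\mathbf 1,\qquad a(x^*)=s_+\mathbf 1,\qquad b_i(x^*)=s_+-\frac{s_-}{d-1}>0.$$
Put $c=r/s_+$, so that $(d-1)c^2=s_-/s_+<1$. Suppose $\mathbf G^*\beta=\nu\beta$ with $\beta\ne0$, and let $\psi_i=\sum_k\beta_{ki}$. The eigenvalue equation is $\nu\beta_{ij}=-c\Sigma_{ij}(\psi_i-\beta_{ji})$. Combining it with the equation for $(j,i)$ gives
$$(\nu^2-c^2)\beta_{ij}=-c\nu\Sigma_{ij}\psi_i-c^2\psi_j.$$
If $\psi=0$, then $\nu^2=c^2<1$. Otherwise, summing over $i\in\mathcal N(j)$ gives $\big(\nu^2+(d-1)c^2\big)\psi=-c\nu\Sigma\psi$, and hence
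$$\nu^2\pm c\sqrt d\,\nu+(d-1)c^2=0.$$
The discriminant is negative, so $|\nu|^2=(d-1)c^2<1$. Thus $\rho(\mathbf G^*)<1$.

Finally, fix a perfect matching, and let $\chi$ be the indicator of its edges in both directions. If $s_-<s<s_+$, then $y=s\mathbf 1/(d-1)$ belongs to $\mathcal S^\circ$, and $a(s\chi)\ge(1-s)\mathbf 1=a(y)$. Hence $f(s\chi)<y$, and
$$s\chi\in\mathcal A_1\subseteq\mathcal M\qquad(s_-<s<s_+). \tag{9}$$

Now suppose $s'\chi\le y$ for some $y\in\mathcal S^\circ$. Let $\mu>0$ be the smallest entry of $y$ outside the matching. An edge attaining it has one predecessor in the matching and $d-2$ predecessors outside it. Therefore $s'<1$ and
$$r^2<\mu\big(1-s'-(d-2)\mu\big)\le\frac{(1-s')^2}{4(d-2)}.$$
It follows that
$$s'\chi\in\mathcal A\quad\Longrightarrow\quad s'<1-\varrho\sqrt{\frac{d-2}{d-1}}. \tag{10}$$
As $s\uparrow s_+$ and $d\to\infty$, the ratio of $s$ to the bound in (10) tends to $s_+/(1-\varrho)=K(\varrho)$. ∎

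*Remark 1:* The restriction $x\ge0$ is needed. In model (8), let $x$ equal $L>0$ on the matching and $-L$ elsewhere. Then $a(x)\ge a(0)$, so $x\in\mathcal M$ for every $L$. However, $x/K'\in\mathcal A$ forces $L<K'$.

## IV. NONEXISTENCE OF A FINITE ALGEBRAIC DESCRIPTION

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. We use the following facts [10, Ch. 2].

- Projections, closures and interiors of semialgebraic sets are semialgebraic.
- Injective semialgebraic maps preserve dimension.
- A semialgebraic subset of $\mathbb R^m$ with empty interior has dimension less than $m$ and lies in the zero set of a nonzero polynomial.

In particular, every set described by an SDP is semialgebraic, even if strict constraints, auxiliary variables and arbitrary real coefficients are allowed.

**Theorem 3.** *Suppose $\varrho<1$, the graph is connected, and every node has at least two neighbors.*

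*1) If the graph is a single loop, then $\mathcal M=\mathcal A$.*

*2) Otherwise, no set $\mathcal X$ with $\mathcal M\subseteq\mathcal X\subseteq\mathcal B$ is semialgebraic.*

For part 2), we show that a semialgebraic boundary would lie in an algebraic hypersurface invariant under $f$. We then continue the iteration outside $\mathcal W$ as a rational map. Counting poles along a generic line shows that too many points of the line are mapped onto that hypersurface.

### A. Properties of the Boundary and the Graph

Let $d_i\ge2$ be the degree of node $i$. The matrix $\mathbf A$ sends the entries on edges entering $i$ to those on edges leaving $i$ through the $d_i\times d_i$ matrix $\mathbf 1\mathbf 1^T-I$. Hence $\mathbf A$ is invertible, and the functions $a_e$ form an affine coordinate system.

**Lemma 2.** *Under the assumptions of Theorem 3, $\mathcal B$ is closed and $f(\partial\mathcal B)\subseteq\partial\mathcal B$. For each vector $c$, the set $\mathcal B\cap\{x\ge c\}$ is bounded.*

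*Proof:* Every edge has a successor, so every entry of $x$ occurs in one of the inequalities $a(x)>0$. This proves boundedness.

Let $x\in\mathcal B$ and $e=(i,j)$. Since $f(x)$ is positive and lies in $\mathcal W$, we have $f_e(x)<p_{jj}$, that is,
$$a_e(x)>p_e^2/p_{jj}. \tag{11}$$
This bound holds for all iterates of all points of $\mathcal B$. By induction on $t$, its non-strict form passes to the iterates of limit points. Hence $\mathcal B$ is closed.

The map $f$ is a homeomorphism from $\mathcal W$ onto $\{x>0\}$, and a point $x\in\mathcal W$ lies in $\mathcal B$ if and only if $f(x)$ does. Thus $f$ sends boundary points to boundary points. ∎

By convexity and Proposition 1, $\mathcal B$ is therefore the closure of $\mathcal M$. In Lemmas 3–6, the assumptions of Theorem 3, part 2), are in force.

**Lemma 3.** *The matrix $\mathbf A$ has a left eigenvector $\ell>0$ with eigenvalue $\lambda=\rho(\mathbf A)>1$. For any edge $e$, the indicator $v$ of the edges that are not successors of $e$ satisfies $\mathbf A^tv>0$ for all large $t$.*

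*Proof:* The non-backtracking matrix of a connected graph without leaves is irreducible unless the graph is a single loop [11]. The row sums of $\mathbf A$ are at least one, and some are at least two. The first claim now follows from the Perron–Frobenius theorem.

For the second claim, it suffices that $v$ is nonzero on every cyclic class of $\mathbf A$. The matrix $\mathbf A$ maps vectors supported on one class injectively to vectors supported on the next, so all classes have the same size. Let $\Delta\ge3$ be the maximum degree. Any two edges leaving a node of degree $\Delta$ have a common predecessor, so they belong to the same class. Every class therefore has at least $\Delta$ elements, whereas $v$ has at most $\Delta-1$ zeros. ∎

### B. An Invariant Polynomial

For the rest of this section and in Appendix A, extend $f$ by (1) to all points at which no $a_e$ vanishes. The extension is injective. A point is *regular* if all its iterates under the extension exist. The sets $\mathcal B$ and $\mathcal M$ keep their meaning, and their points are regular.

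**Lemma 4.** *If $\mathcal B$ is semialgebraic, there is a nonzero polynomial $Q$ that vanishes at every regular point whose orbit meets $\partial\mathcal B$.*

*Proof:* The set $\partial\mathcal B$ is semialgebraic and, by convexity, has dimension $n-1$ near each of its points. Let $F\ne0$ be a polynomial vanishing on it. Let $\mathcal Q$ consist of the irreducible real polynomials, up to constant multiples, that vanish on an $(n-1)$-dimensional subset of $\partial\mathcal B$.

The common zeros of two coprime polynomials have dimension at most $n-2$. Hence every member of $\mathcal Q$ divides $F$, and $\mathcal Q$ is finite. Let $Q$ be the product of its members. The other factors of $F$ vanish only on a nowhere dense subset of $\partial\mathcal B$, so $Q$ vanishes on all of $\partial\mathcal B$.

Since the $a_e$ are affine coordinates, composition with $f$ is a ring isomorphism
$$\mathbb R[x]\Big[\textstyle\prod_ex_e^{-1}\Big]\longrightarrow\mathbb R[x]\Big[\textstyle\prod_ea_e^{-1}\Big].$$
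No $a_e$ belongs to $\mathcal Q$, because $a>0$ on $\mathcal B$. The members of $\mathcal Q$ are therefore pairwise non-associate primes of the second ring. Consequently, for each $q\in\mathcal Q$ there is an irreducible polynomial $q'$ such that $q'\circ f$ is $q$ times a unit, and distinct $q$ give distinct $q'$.

By Lemma 2, $f$ maps $\{q=0\}\cap\partial\mathcal B$ injectively into $\{q'=0\}\cap\partial\mathcal B$. Hence $q'\in\mathcal Q$, and $q\mapsto q'$ permutes $\mathcal Q$. Taking the product gives
$$Q(f(x))=\kappa\,Q(x)\prod_ea_e(x)^{k_e} \tag{12}$$
with $\kappa\neq0$ and integers $k_e$. Along a regular orbit, $Q$ therefore vanishes either at all times or at none. ∎

### C. The Iteration Along a Line

Fix $c\in\mathbb R^n$ and put $x(t,s)=f^t(c+s\mathbf 1)$. This is defined for all sufficiently negative $s$. We regard its entries as rational functions of $s$, with removable singularities filled in.

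Call $s\in\mathbb R$ a *return point* if $x(t,s)$ is finite and lies in $\mathcal M$ for some $t$. By continuity of $f$ on $\mathcal W$, the same then holds for all later $t$.

**Lemma 5.** *Let $z(t)=f^{t-1}(0)$. For $t\ge1$, each entry has the form*
$$x_e(t,s)=z_e(t)+\sum_j\frac{\mu_j}{\sigma_j-s}, \tag{13}$$
*where the sum is finite and nonempty, the $\sigma_j$ are real, and the $\mu_j$ are positive. Moreover, the return points are dense in $\mathbb R$.*

*Proof:* Every edge has a predecessor. By induction, $\Im x_e(t,s)>0$ whenever $\Im s>0$. Also $x(1,\infty)=0$, and hence $x(t,\infty)=z(t)$. A real rational function that preserves the upper half-plane has only real simple poles with negative residues. This gives (13).

Let $m_e(t)$ be the sum of the $\mu_j$ in (13). Expanding at $s=\infty$ gives
$$m(t+1)=Df(z(t))\,m(t).$$
Fix $y\in\mathcal S^\circ$ satisfying (4) with $\eta<1$. Then $z(t)<y$, and convexity gives
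$$Df(z(t))\,\big(y-z(t)\big)\le f(y)-z(t+1)\le\eta^2\big(y-z(t+1)\big).$$
Since $Df$ is nonnegative, $m(t)\le C\eta^{2t}(y-z(t))$ for some constant $C$.

Boole's identity [12] states that, for positive $\mu_j$ and $\gamma$, the set $\{s:\sum_j\mu_j/(\sigma_j-s)\ge\gamma\}$ has Lebesgue measure $\gamma^{-1}\sum_j\mu_j$. Apply it with $\gamma=y_e-z_e(t)$. The inequality $x(t,s)<y$ then holds outside a set of measure at most $nC\eta^{2t}$. Wherever it holds, $x(t,s)\in\mathcal A$. Hence every interval contains a return point. ∎

On special lines, such as those fixed by a symmetry of the model, poles may coincide. The next lemma lets us avoid this by choosing the line, with no genericity assumption on $P$.

**Lemma 6.** *Suppose $\mathcal B$ is semialgebraic. For almost every $c$, the following hold for all $t\ge0$ and $s\in\mathbb R$.*

*1) At most one entry of $x(t,\cdot)$ has a pole at $s$.*

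*2) If $x(t,s)$ is finite and belongs to $\partial\mathcal B$, then $c+s\mathbf 1$ is regular.*

*Proof:* See Appendix A. ∎

### D. Proof of Theorem 3

*Single Loop:*

Every edge has exactly one predecessor, so each condition $a_e(f^t(x))>0$ involves a single entry of $x$. By Lemma 2, $\mathcal B=\{x\le\bar y\}$ for some finite vector $\bar y$. Since $f(\bar y)\in\mathcal B$, we have $\bar y\in\mathcal S$.

Fix $y\in\mathcal S^\circ$. Every $x\in\mathcal M$ satisfies $x<\bar y$, and hence $x\le(1-\varepsilon)\bar y+\varepsilon y$ for small $\varepsilon>0$. The right side lies in $\mathcal S^\circ$ by convexity, so $x\in\mathcal A$.

*All Other Graphs:*

The closure of $\mathcal X$ is $\mathcal B$, so it suffices to show that $\mathcal B$ is not semialgebraic. Suppose that it is. Take $Q$ from Lemma 4, and choose $c$ as in Lemma 6 with $Q(c)\ne0$. The line $c+s\mathbf 1$ crosses $\partial\mathcal B$ at some $s_0$. By Lemma 2, $x(t,s_0)\in\partial\mathcal B$ for all $t$.

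The polynomial $Q(c+s\mathbf 1)$ has finitely many zeros. By Lemma 5, there is a return point $s_2>s_0$ such that none of them lies in $(s_0,s_2]$. Lemmas 4 and 6 then give
$$x(t,s)\notin\partial\mathcal B\qquad\text{for all }t\ge0\text{ and }s\in(s_0,s_2]. \tag{14}$$

First, we count poles. For $s>s_0$, let $\pi_e(t,s)$ be the number of poles of $x_e(t,\cdot)$ in $(s_0,s)$. The poles of $x_e(t+1,\cdot)$ are the zeros of $a_e(x(t,\cdot))$. By Lemma 6, the latter function has exactly $(\mathbf A\pi(t,s))_e$ poles in $(s_0,s)$.

This function is positive at $s_0$ and strictly decreasing between poles. By (13), it tends to $-\infty$ on the left of each pole and to $+\infty$ on the right. Its poles divide $(s_0,s)$ into intervals. Each interval except the last contains exactly one zero, and the last contains at most one. Thus
$$\mathbf A\pi(t,s)\le\pi(t+1,s)\le\mathbf A\pi(t,s)+\mathbf 1. \tag{15}$$

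Second, choose $t_2$ with $x(t_2,s_2)\in\mathcal M$. If $\pi(t_2,s_2)=0$, then $x(t_2,\cdot)$ is finite and increasing on $[s_0,s_2]$. Since $\mathcal M$ is a lower set, this would put the boundary point $x(t_2,s_0)$ in $\mathcal M=\operatorname{int}\mathcal B$. Hence $\pi(t_2,s_2)\ne0$. By Lemma 3 and the left inequality in (15), there is $\varepsilon>0$ with
$$\ell^T\pi(t,s_2)\ge\varepsilon\lambda^t\qquad(t\ge t_2). \tag{16}$$

Third, since $\lambda>1$, we can choose an integer $t_1$ with $\lambda^{-t_1}\,\ell^T\mathbf 1/(\lambda-1)<\varepsilon$. Take a return point $s_1\in(s_0,s_2)$ so close to $s_0$ that $\pi(t_1,s_1)=0$. The right inequality in (15) gives
$$\ell^T\pi(t,s_1)\le\frac{\lambda^{t-t_1}}{\lambda-1}\,\ell^T\mathbf 1<\varepsilon\lambda^t\qquad(t\ge t_1). \tag{17}$$
By (16) and (17), some entry of $x(t,\cdot)$ has a pole in $[s_1,s_2)$ for every large $t$.

Finally, fix such a $t$ with $x(t,s_1)\in\mathcal M$, and let $s'\in(s_1,s_2)$ be the first pole of any entry after $s_1$. On $[s_1,s')$, the curve $x(t,s)$ is continuous, increasing and unbounded. By Lemma 2 it leaves $\mathcal B$, so it meets $\partial\mathcal B$ at some $s\in(s_1,s')$. This contradicts (14). ∎

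## V. RELATIONSHIPS WITH EXISTING INITIALIZATION SETS

The initialization set of [5] is contained in $\mathcal A$ [1, Theorem 7], and both sets are semialgebraic. Theorem 3 shows that no further enlargement of this kind can be final.

**Corollary 1.** *Under the assumptions of Theorem 3, part 2), the following hold.*

*1) Every semialgebraic subset of $\mathcal M$ omits a nonempty open subset of $\mathcal M$. This applies to $\mathcal A$ and to every $\mathcal A_k$.*

*2) No nonzero polynomial vanishes on the whole boundary of $\mathcal M$.*

*Proof:* 1) Otherwise the subset is dense in $\mathcal M$, and its closure $\mathcal B$ is semialgebraic.

2) Suppose $F\ne0$ vanishes on the boundary. Then $\mathcal M\setminus\{F=0\}$ is a union of connected components of $\{F\ne0\}$. These components are semialgebraic and finite in number [10, Ch. 2]. This contradicts part 1). ∎

The update rule of [1] requires the message integrals to exist, but allows intermediate beliefs with nonpositive precision. The initializations of [5] also keep the belief precisions positive. To impose this stronger requirement, define
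$$\mathcal M^+=\{x\in\mathcal M:\ b(f^t(x))>0\text{ for all }t\ge0\}.$$
The obstruction persists at least near the convergence threshold.

**Proposition 2.** *Fix a model satisfying the assumptions of Theorem 3, part 2). There is $\varrho_0<1$ such that, whenever its off-diagonal entries are scaled by a common factor to give $\varrho\in(\varrho_0,1)$, the set $\mathcal M^+$ is not semialgebraic.*

*Proof:* See Appendix B. ∎

Proposition 2 concerns only the precision recursion and does not require the scaled matrix to be positive definite. The family (8) stays positive definite and satisfies the conditions of Theorem 1 for all $\varrho<1$.

Later convergence analyses treat general pairwise factorizations [6] and linear Gaussian models with positive semi-definite initial messages [7]. The closest algebraic work concerns fixed points. The fixed-point equations are those of the Green functions of periodic Jacobi matrices on trees, which are algebraic functions [9]. Watanabe [8] studies the associated curve and counts its positive real solutions. Theorem 3 shows that, although $x^*$ is algebraic in the entries of $P$, its region of attraction has no finite algebraic description. We are not aware of earlier versions of Theorems 2 and 3.

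Some ideas in the proofs come from elsewhere. The threshold $\varrho=1$ is the computation-tree threshold of [4]. The absence of invariant algebraic curves for Hénon maps [13] is a precedent for the approach through (12). The disappearance of a pole at the next iteration, used in Appendix A, is related to singularity confinement [14]. The count (15) is an interlacing argument of Sturm type.

## VI. NUMERICAL EXAMPLE

The following example can be checked by hand. Take (8) with $d=4$ and $r=1/4$. The eigenvalues of $P$ are $1/2$ and $3/2$, and
$$\varrho=\frac{\sqrt3}{2},\qquad x^*=\frac1{12}\mathbf 1,\qquad K(\varrho)\approx5.60.$$
By (10), $s\chi\in\mathcal A$ requires $s<1-1/\sqrt2\approx0.293$. By (9), $s\chi\in\mathcal A_1$ for every $s<3/4$.

Starting from $s\chi$, all matching edges carry a common value $\alpha$ and all other edges a common value $\gamma$. The update is
$$(\alpha,\gamma)\longmapsto\left(\frac1{16(1-3\gamma)},\ \frac1{16(1-\alpha-2\gamma)}\right).$$
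Two orbits are shown below.

| $t$ | $s=7/9$ | $s=4/5$ |
|---|---|---|
| 0 | $(7/9,\ 0)$ | $(4/5,\ 0)$ |
| 1 | $(1/16,\ 9/32)$ | $(1/16,\ 5/16)$ |
| 2 | $(2/5,\ 1/6)$ | $(1,\ 1/5)$ |
| 3 | $(1/8,\ 15/64)$ | not defined |

Since $\frac{15}{64}\mathbf 1\in\mathcal S^\circ$, the first initialization belongs to $\mathcal A_3$. The second leaves $\mathcal W$ at $t=2$. The exact threshold on this ray therefore lies between $7/9$ and $4/5$, more than $2.6$ times the value allowed by $\mathcal A$. By Theorem 3, no SDP describes all convergent initializations of this eight-variable model.

## VII. CONCLUSIONS

For synchronous Gaussian BP with $\varrho<1$, the Su–Wu set can be enlarged by at most the factor $K(\varrho)$ among nonpositive initial precisions, and this factor is sharp. On connected graphs without leaves, the set is already the largest for a single loop. On all other such graphs, the largest set is approached by the SDPs in (6) but equals no semialgebraic set. Theorem 3 does not cover the boundary case $\varrho=1$ or graphs with leaves, although pendant trees can be integrated out exactly before BP is run.

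## APPENDIX A
## PROOF OF LEMMA 6

First, we continue an orbit across a single pole. Fix $e$, and let
$$\mathcal H_e=\{x:a_e(x)=0\},\qquad \mathcal L_e=\{x:\ x_{e'}=0\text{ for every successor }e'\text{ of }e\}.$$
Consider $w\in\mathcal H_e$ with $a_{e'}(w)\ne0$ for all $e'\ne e$. The numbers $\xi=(f_{e'}(w))_{e'\ne e}$ are coordinates on this part of $\mathcal H_e$. If $e'$ is not a successor of $e$, then $a_{e'}$ does not involve the $e$-th entry, so $a_{e'}(\xi)$ is meaningful. When all these values are nonzero, define $\varphi_e(w)\in\mathcal L_e$ by
$$(\varphi_e(w))_{e'}=p_{e'}^2/a_{e'}(\xi)\qquad(e'\text{ not a successor of }e).$$

The rows of $\mathbf A$ are independent, so the affine map from $\xi$ to these values $a_{e'}(\xi)$ is onto. Hence $\varphi_e$ is an open semialgebraic map into $\mathcal L_e$, defined outside a subset of $\mathcal H_e$ of dimension at most $n-2$. If $x\to w$ with $x\notin\mathcal H_e$, then $|f_e(x)|\to\infty$ while the other entries of $f(x)$ tend to $\xi$. Therefore
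$$f^2(x)\to\varphi_e(w). \tag{18}$$

Second, let $\mathcal Z_{e,t}$ be the set of points of $\mathcal L_e$ at which $f^t$ is undefined or takes a value in $\partial\mathcal B$. This set is semialgebraic. We claim that it has empty interior in $\mathcal L_e$.

The origin is regular, so $f^t$ is defined outside the zero set of a polynomial that is nonzero at $0$. Since $0\in\mathcal L_e$, this zero set is nowhere dense in $\mathcal L_e$. If the claim failed, $f^t$ would therefore map a nonempty relatively open set $\mathcal O\subseteq\mathcal L_e$ into $\partial\mathcal B$. By Lemma 2, the same would hold for all larger $t$.

Take $x\in\mathcal O$ and the vector $v\in\mathcal L_e$ of Lemma 3. Wherever $f$ is defined, $Df=\operatorname{diag}(p_{e'}^2/a_{e'}^2)\,\mathbf A$, with a positive diagonal factor. Thus $Df^t(x)v$ is nonnegative and has the same support as $\mathbf A^tv$. For large $t$ it is positive, so $f^t(x)<f^t(x+\varepsilon v)$ for small $\varepsilon>0$. Both points lie in $\partial\mathcal B$. This is impossible, since a point strictly below a point of the lower set $\mathcal B$ is interior. The claim follows.

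Third, call $w\in\mathcal H_e$ *exceptional* if $\varphi_e(w)$ is undefined or lies in some $\mathcal Z_{e,t}$. Since $\varphi_e$ is open, the claim shows that the exceptional points form a countable union of semialgebraic sets of dimension at most $n-2$. Every $f^\tau$ is injective on its domain, so the same is true of the points whose orbit reaches an exceptional point of some $\mathcal H_e$. The lines parallel to $\mathbf 1$ through these points fill a set of measure zero. Choose $c$ outside that set.

If $c+s\mathbf 1$ is regular, no $x(t,\cdot)$ has a pole at $s$, and both assertions hold. Otherwise, its orbit first reaches some $\mathcal H_e$ at a time $\tau$, at a point $w$ that is not exceptional. There are three cases.

- For $t\le\tau$, the point $x(t,s)$ is finite and not regular, so it lies outside $\mathcal B$.
- For $t=\tau+1$, exactly the $e$-th entry has a pole at $s$.
- For $t\ge\tau+2$, (18) gives $x(t,s)=f^{t-\tau-2}(\varphi_e(w))$, which is finite and not in $\partial\mathcal B$.

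Both assertions follow. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

The proofs of Proposition 1, part 1), and Theorem 3 do not use $P\succ0$, so they apply to every scaling with $\varrho<1$. Let $F$ be the update map of the scaling with $\varrho=1$. The scaling with parameter $\varrho$ then has update map $f=\varrho^2F$. For $\varrho\in[1/2,1)$, (11) shows that every orbit in $\mathcal B$ lies, from time one on, in the compact set
$$\mathcal K=\{x\ge0:\ a_e(x)\ge p_e^2/(4p_{jj})\text{ for all }e=(i,j)\}\subseteq\mathcal W.$$
As $\varrho\uparrow1$, the fixed points $x^*$ therefore accumulate at a fixed point $\bar x\in\mathcal K$ of $F$.

First, no point of $\mathcal W$ satisfies $F(x)<x$. By the theorem of the alternative for convex inequalities [15, Theorem 21.1], there is a nonzero $\omega\ge0$ such that
$$V(x)=\omega^T(F(x)-x)\ge0\qquad\text{for all }x\in\mathcal W.$$
Since $V(\bar x)=0$, we have $\omega^TJ=\omega^T$, where $J=DF(\bar x)=\operatorname{diag}(\bar x_e^2/p_e^2)\,\mathbf A$. Irreducibility gives $\omega>0$ and $\rho(J)=1$. As $\mathbf A$ is invertible, $V$ is strictly convex, so $\bar x$ is its only zero.

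Second, we show that $b(\bar x)>0$. For neighbors $i$ and $j$,
$$b_i(\bar x)=a_{ij}(\bar x)-\bar x_{ji}=\frac{p_{ij}^2-\bar x_{ij}\bar x_{ji}}{\bar x_{ij}}.$$
By connectivity, all $b_i(\bar x)$ have the same sign. If they were nonpositive, then $\bar x_{ij}\bar x_{ji}\ge p_{ij}^2$ on every edge. The weights in $J$ of a closed non-backtracking walk and its reversal would then have product at least one, and hence average at least one. This gives $\operatorname{tr}J^t\ge\operatorname{tr}\mathbf A^t$ for all $t$. It follows that $\rho(J)\ge\lambda>1$, a contradiction.

Third, we claim that there are $\varrho_0<1$ and $t_0$ such that $b(x(t))>0$ whenever $\varrho\in(\varrho_0,1)$, $x(0)\in\mathcal B$ and $t\ge t_0$. Otherwise there are violations with $\varrho\to1$ and $t\to\infty$. Shift each violation to time zero and pass to a diagonal subsequence. This produces an orbit $(x(t))_{t\in\mathbb Z}$ of $F$ in $\mathcal K$ with $\min_ib_i(x(0))\le0$.

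The sequence $\omega^Tx(t)$ is bounded and has nonnegative increments $V(x(t))$. These increments tend to zero as $t\to\pm\infty$, so $x(t)\to\bar x$ in both directions. The sequence $\omega^Tx(t)$ is therefore constant, and $x(t)=\bar x$ for all $t$. This contradicts $b(\bar x)>0$ and proves the claim.

Finally, if $\mathcal M^+$ were semialgebraic for some $\varrho\in(\varrho_0,1)$, so would be
$$\mathcal X=\{x:\ f^t(x)\in\mathcal W\text{ for }0\le t<t_0,\ \ f^{t_0}(x)\in\mathcal M^+\}.$$
By the claim, $\mathcal X=\mathcal M$, contrary to Theorem 3. ∎
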